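# The price of unanticipated replenishment: tight minimax regret in terms of a clairvoyant's reserve

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A service platform commits services to requests as they arrive, while new units reach it at times and in amounts that it cannot foresee. What does this ignorance cost when neither requests nor replenishment follow a stochastic model? We study the question for rewards in $[0,1]$ and integer consumption vectors from a fixed finite set. The *reserve index* of an input of length $T$ is the least $M\ge1$ such that a fractional clairvoyant plan comes within $M$ of the offline linear program while drawing its stock of each service down by at most $M$. We give one deterministic policy, told neither $M$ nor $T$, whose regret on every input is $O(M\Lambda(T/M))$. Here $\Lambda(x)\sim\ln x/\ln\ln x$, and the constant depends only on the consumption vectors. For $2\le M\le cT$, with $c$ an absolute constant, no online policy has a smaller worst-case order, even with one service. Under a scarcity or regularity condition, and up to an explicit additive term, the policy's worst regret over time is also within a factor $O(\Lambda(T))$ of that of every clairvoyant plan.

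**KEYWORDS**

Online resource allocation, exogenous replenishment, service composition, dual prices, instance optimality

## 1. Introduction

A manufacturing cloud serves a customer by composing several units of several services. The Platform Operator (PO) must decide at once whether and how to serve each request. Meanwhile providers join and publish capacity on schedules of their own.

Hu et al. (2024) formulated this problem as Dynamic Service Composition with Unanticipated Replenishment (DSC-UR). They stress that the PO can hardly model the replenishment, that requests cannot be partly fulfilled, and that allocation never stops. Their analysis nevertheless draws the input from fixed distributions, for which they state an $O(\sqrt T)$ regret bound for a dual-price policy. Chen et al. (2026) obtain sharper bounds, again for independent and identically distributed (i.i.d.) input. Work on arbitrary replenishment mostly guarantees a fraction of the optimum, which allows a loss linear in $T$.

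Linear loss is sometimes unavoidable. A clairvoyant may hoard a large stock for a shortage that the PO cannot see coming. We show that, up to a factor smaller than $\ln T$, this is the clairvoyant's only advantage. If a near-optimal plan with a small reserve exists, an online policy can earn almost as much, however irregular the input is.

The policy is called Reserve-Adaptive Dual Pricing (RADP). All upper bounds below assume rewards in $[0,1]$ and integer consumption vectors from a known finite set. Our contributions are the following.

1. **A guarantee on every sequence.** RADP has regret $O(M\Lambda(T/M))$ on every input with reserve index $M$ (Theorem 1). Requests may offer several compositions, and rewards and replenishment may be adversarial. RADP needs no horizon, initial inventory or non-degeneracy assumption.
2. **A matching lower bound.** For $2\le M\le cT$ this order is optimal, even for one service and for randomised policies that know $M$ and $T$ (Theorem 2). With a continuum of consumption vectors, regret can be of order $\sqrt T$ although $M\le3$ (Proposition 2).
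3. **Comparison with a clairvoyant on the same input.** If services are scarce, or the input is regular on windows of length $L$, then RADP's worst regret over time is $O(\Lambda(T)(\rho+L))$. Here $\rho$ is the worst regret over time of any feasible clairvoyant plan (Theorem 3). This covers one service with accept-or-reject requests and rewards bounded away from zero. It also covers bounded i.i.d. input with positive mean supply and strict complementarity.
4. **Rates without a supply distribution.** For i.i.d. requests, we derive regret rates from a bound on the fluctuation of supply alone (Theorem 4).

**Outline.** Section 2 reviews related work and Section 3 sets up the model. Section 4 presents RADP and its guarantee. Section 5 compares it analytically with other policies, and Section 6 concludes. All proofs are in Appendix B.

## 2. Literature Review

Three streams of work bear on our problem and methods.

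### 2.1. *Online allocation with stochastic input*

Without replenishment, Li and Ye (2022) relate regret to the convergence of sample dual prices, and Vera and Banerjee (2021) obtain bounded regret for finitely many request types. Balseiro, Kroer, and Kumar (2022) show that an unknown horizon can force linear regret.

Hu et al. (2024) adapt the dual-price method to replenishment. Their proof postulates that sample prices are close to population prices (their inequality (12)), and they observe linear regret in experiments (their Remark 2). We use their model and none of their bounds.

For i.i.d. input and a known horizon, Chen et al. (2026) prove $\widetilde O(\sqrt T)$ regret in general. Under non-degeneracy they prove $O(\log T)$ for finite support and $O(\log^2T)$ for continuous support. They also give a degenerate instance with regret $\Omega(\sqrt T)$. Measuring regret at all times, as we do, follows Kerimov, Ashlagi, and Gurvich (2024).

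### 2.2. *Adversarial replenishment and network control*

Feng, Niazadeh, and Saberi (2021), Yang et al. (2024), Kang, Liu, and Udwani (2025), and Chiefari, Stradi, and Marchesi (2026) give multiplicative guarantees on adversarial input. Asgari and Neely (2026) bound regret in storage control against a fixed class of controllers.

Neely (2010) compares network control on arbitrary sample paths with policies that look a limited distance ahead. The closest work to ours is Liang and Modiano (2018), who restrict an adversary by the peak backlog $V_T$ of an optimal schedule. Our index is an inventory analogue of theirs that also admits near-optimal plans. They reduce their model to fixed windows, which pays for the backlog in every window and leads to bounds of order $\sqrt{TV_T}$. Their model includes multi-hop networks, which ours does not.

### 2.3. *Convex chasing and vector balancing*

Our base price averages the gradients of a value function. This idea comes from the perturbed leader of Kalai and Vempala (2005) and the Steiner-point methods of Sellke (2020) and Argue et al. (2021). The latter bound movement through the growth of a work function.

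Our price correction draws on exponential potentials (Aspnes et al. 1997) and on the convex sets with flat faces used by Dupuis and Ishii (1991). Czerwiński et al. (2026) study the related greedy balancing of vectors from a given set.

This literature leaves two gaps that concern us.

1. The small-regret results for replenishment need a stochastic model.
2. The sample-path bounds above lose a power of $T$ even when a bounded stock suffices for optimality.

## 3. Problem Formulation

### 3.1. *Notations*

Vector inequalities hold componentwise, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$th unit vector. A *window* $(u,v]$ consists of steps $u+1,\dots,v$, and $x(u,v]=\sum_{t=u+1}^v x_t$. The operator $\operatorname{avg}$ is the uniform average over a cube. We put

$$\Lambda(x)=\frac{\ln(x+16)}{\ln\ln(x+16)},\qquad x\ge0 .$$

This function is increasing and at least $1$. It satisfies $\Lambda(\theta x)\le\Lambda(x)+\ln\theta$ for $\theta\ge1$. Unless stated otherwise, $C$ denotes a constant that depends only on the set $\mathcal A$ below and may change from line to line.

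**Table 1.** Main symbols

| Symbol | Meaning |
|---|---|
| $I$ | number of service types |
| $\mathcal A,\ \bar a$ | set of consumption vectors, and its largest entry |
| $\mathcal X_t$ | menu offered by request $t$ |
| $R_t,\ U_t$ | replenishment, and usable replenishment |
| $\mathrm{OFF}_t,\ \mathrm{LP}_t$ | integral and fractional offline optima |
| $M^*_T$ | reserve index |

### 3.2. *Problem description*

The PO knows a finite set $\mathcal A\subset\mathbb Z_+^I$ with $0\in\mathcal A$ and $\bar a\ge1$. At step $t$ it receives $R_t\in\mathbb R_+^I$, where $R_1$ includes any initial inventory. It then sees a finite menu $\mathcal X_t\subset[0,1]\times\mathcal A$.

Choosing $(r,a)\in\mathcal X_t$ earns $r$ and consumes $a$. Every menu contains $(0,0)$, which is rejection. The model of Hu et al. (2024), with rewards rescaled, is the case of at most one further item. The input $(R_t,\mathcal X_t)_{t\ge1}$ is arbitrary.

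### 3.3. *Models*

A *plan* is a sequence $(r_t,a_t)\in\operatorname{conv}\mathcal X_t$, which may depend on the whole input. It is *integral* if each $(r_t,a_t)\in\mathcal X_t$. It is *feasible* if it meets the constraints of

$$\mathrm{LP}_T=\max\ r(0,T]\quad\text{s.t.}\quad a(0,t]\le R(0,t]\quad\forall t\le T. \tag{1}$$

Restricting (1) to integral plans gives $\mathrm{OFF}_T$.

Stock that no request could yet have used should not count as hoarding. Let $\bar a_{it}$ be the largest amount of service $i$ in menu $t$, and define the *usable replenishment* by

$$U_{it}=\min\{\bar a_{it},\ R_i(0,t]-U_i(0,t-1]\}.$$

The *usable stock* at step $t$ is $U(0,t]$ less everything consumed before $t$. The *reserve* of a plan $S$ is its largest drawdown,

$$\operatorname{res}_T(S)=\max_{i}\ \max_{0\le u\le v\le T}\ (a_i-U_i)(u,v].$$

### 3.4. *Evaluation metric*

The platform has no closing date, so we measure a feasible plan by

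$$\mathit{Regret}_T(S)=\max_{0\le t\le T}\big(\mathrm{OFF}_t-r(0,t]\big).$$

This can be positive even for a clairvoyant, because the optimal plans for different horizons conflict. The *reserve index* of the input is

$$M_T^*=\min_{S}\ \max\{1,\ \operatorname{res}_T(S),\ \mathrm{LP}_T-r(0,T]\}, \tag{2}$$

where $S$ ranges over all plans, feasible or not. It is the value of a linear program, and $1\le M_T^*\le T$.

By Proposition 1(a) below, any plan that can be run with storage capacity $M$ per service has reserve at most $M$. So $M_T^*\le M$ whenever a capacity of $M\ge1$ lowers the value of (1) by at most $M$. The benchmark itself has unlimited storage.

## 4. Reserve-Adaptive Dual Pricing Algorithm

RADP combines a base price with a correction. They depend on two parameters $M\ge\bar a$ and $n\ge2$, which the algorithm sets itself.

For the base price, let $h_t(p)=p^\top U_t+\max_{(r,a)\in\mathcal X_t}(r-p^\top a)$ and

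$$F_t(z)=\min\Big\{\sum_{s=1}^t h_s(q_s)-q_t^\top z\ :\ \mathbf 1\ge q_1\ge\dots\ge q_t\ge0\Big\}. \tag{3}$$

Set $F_0(z)=-\|z\|_1$. Program (3) is the dual of the hindsight problem in which $z$ units must remain at time $t$ and extra units can be bought at price $1$.

For $t\ge1$, $F_t$ is concave, piecewise linear and nonincreasing. Wherever it is differentiable, $p_t(z):=-\nabla F_t(z)$ equals $q_t$ in every minimiser of (3). The base price is

$$\bar p_t=\operatorname*{avg}_{z\in[M,3M]^I}p_t(z).$$

For the correction, let $\mathcal V=(\mathcal A-\mathcal A)\cup\{\pm e_1,\dots,\pm e_I\}$. Let $\mathcal Z$ be the Minkowski sum of the segments $[-w,w]$ over $w\in\mathcal V$. Let $\delta_0>0$ be the least Euclidean distance between two disjoint nonempty faces of this polytope. Put

$$K=\sqrt n,\qquad \Delta=3IM,\qquad \lambda=5n\Delta\sqrt I/\delta_0 .$$

For a random vector $\zeta$ with density proportional to $K^{-\|\zeta\|_1/\Delta}$, define

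$$\Psi(x)=\mathbb E\big[\operatorname{dist}(x+\zeta,\ \lambda\mathcal Z)\big], \tag{4}$$

where the distance is Euclidean.

### 4.1. *Details of RADP algorithm*

---

**Algorithm 1** RADP

**Input:** $\mathcal A$. For $t=1,2,\dots$:

1. Observe $R_t$ and $\mathcal X_t$. Compute $U_t$ and $M_t^*$.
2. Let $M$ be the least of $1,2,4,\dots$ that is at least $\max\{\bar a,M_1^*,\dots,M_t^*\}$.
3. Let $n$ be the least of $2,4,8,\dots$ with $Mn^n\ge t$.
4. If $t=1$ or $(M,n)$ has changed, start a new *epoch* and set $Z\leftarrow0$.
5. Set $\pi_t=\bar p_t-\nabla\Psi(Z)$. Propose an item $(r_t,a_t)\in\mathcal X_t$ maximising $r-\pi_t^\top a$.
6. Carry out the proposal if the usable stock covers $a_t$. Otherwise reject.
7. Set $d_{it}=\bar a$ if $\pi_{it}<0$, and $d_{it}=0$ otherwise. Update $Z\leftarrow Z+U_t-a_t-d_t$.

---

The vector $Z$ is a ledger. It is charged for every proposal, whether or not it is carried out, and may become negative. The term $d_t$ writes off surplus in the ledger only.

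Each step requires the linear program (2) and two $I$-dimensional integrals. We treat these as exact and make no claim about running time.

### 4.2. *Basic properties for RADP*

**Proposition 1.** *Let $W$ be either $R$ or $U$, and let $B\in\mathbb R_+^I$. There is a constant $C_0$, depending only on $\mathcal A$, such that the following hold.*

*(a) A plan is feasible if and only if $a(0,t]\le U(0,t]$ for all $t$. Every plan has reserve at most $\max_{i,\,u\le v}(a_i-R_i)(u,v]$.*

*(b) Suppose an integral plan has $a(u,t]\le W(u,t]+B$ for all $t\in(u,v]$. Run it on $(u,v]$ with supply $W$ from any nonnegative stock, skipping each item that the stock does not cover. At most $\|B\|_1+I$ items are skipped.*

*(c) If a plan has $a(0,s]\le W(0,s]+B$ for all $s\le t$, then $r(0,t]\le\mathrm{OFF}_t+\|B\|_1+C_0$. In particular, $\mathrm{LP}_t\le\mathrm{OFF}_t+C_0$.*

*(d) $M_t^*\le CM_T^*$ for all $t\le T$.*

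The next lemma describes how the hindsight value grows.

**Lemma 1.** *For $t\ge1$ we have $F_t(0)\le\mathrm{OFF}_t+C_0$. If $F_t$ is differentiable at $z$, then for every $y\ge0$,*

$$F_t(z)-F_{t-1}(y)\ \ge\ h_t(p_t(z))-p_t(z)^\top(z-y). \tag{5}$$

### 4.3. *Dual stability*

On an arbitrary input, dual prices need not converge. We show that they are stable when averaged around the stock of a good clairvoyant plan. That plan is used only in the analysis.

Fix an epoch with parameters $(M,n)$, and let $(u,v]$ be an initial part of it. Write $Z_t$ for the ledger after step $t$, with $Z_u=0$. Since $M_v^*\le M$, there is a plan $(r_t^*,a_t^*)_{t\le v}$ with reserve at most $M$ and revenue at least $\mathrm{LP}_v-M$. Give this *comparator* the stock

$$Z_0^*=M\mathbf 1,\qquad Z_t^*=\min\{M\mathbf 1,\ Z_{t-1}^*+U_t-a_t^*\}=Z_{t-1}^*+U_t-a_t^*-d_t^* ,$$

where the last equality defines $d_t^*$. Then $M-Z^*_{it}=\max_{s\le t}(a_i^*-U_i)(s,t]$. Hence $Z_t^*\in[0,M]^I$ and $d_t^*\in[0,\bar a]^I$.

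The *reduced cost* of an action $(r,a,d)$ at a price $p\ge0$ is

$$\ell_t(p;r,a,d)=h_t(p)-r-p^\top(U_t-a-d)\ \ge0 .$$

Write $\ell_t(p)$ for its value at RADP's proposal $(r_t,a_t,d_t)$, and $\ell_t^*(p)$ for its value at the comparator's action. Define

$$c_t=\operatorname*{avg}_{z\in[M,3M]^I}\ell_t(p_t(z)),\qquad c_t^*=\operatorname*{avg}_{z\in[M,3M]^I}\ell^*_t(p_t(z)),\qquad \hat p_t=\operatorname*{avg}_{x\in[M,2M]^I}p_t(Z_t^*+x).$$

**Lemma 2.** *We have $\sum_{t=1}^v c_t^*\le CM$ and $\sum_{t=2}^v\|\hat p_t-\hat p_{t-1}\|_1\le C$.*

So the comparator has small reduced cost at prices that the PO can compute. The PO would like to correct these prices according to $Z_t-Z_t^*$, but it sees only $Z_t$. The potential (4) turns this additive uncertainty into a multiplicative one.

**Lemma 3.** *The function $\Psi$ is nonnegative, convex and differentiable, with*

$$\|x\|_2-CnM\le\Psi(x)\le\|x\|_2+CM .$$

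*Let $w$ be a nonnegative multiple of a vector in $\mathcal V$. If $\|x-x'\|_1\le\Delta$ and $\alpha,\beta\ge0$, then*

$$w^\top\nabla\Psi(x)\le\alpha-\beta\quad\Longrightarrow\quad w^\top\nabla\Psi(x')\le K\alpha-\frac{\beta}{K}+KIn^{-n}\|w\|_2 . \tag{6}$$

Together, the two lemmas control RADP's reduced cost and its ledger.

**Lemma 4.** *We have $\sum_{t=u+1}^v c_t\le CnM$, and $\|Z_t\|_2\le CnM$ for $u\le t\le v$.*

### 4.4. *Regret upper bound*

**Theorem 1.** *There is a constant $C$, depending only on the finite set $\mathcal A\subset\mathbb Z_+^I$, such that for every input with rewards in $[0,1]$ and every $T\ge1$,*

$$\max\{\mathit{Regret}_T(\mathrm{RADP}),\ \operatorname{res}_T(\mathrm{RADP})\}\ \le\ C\,M_T^*\,\Lambda(T/M_T^*).$$

**Remark 1.** The constant does not depend on the size of the replenishments, the number of distinct rewards, or the gaps between rewards. Our proof makes it at least exponential in $I$.

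## 5. Performance Comparisons

### 5.1. *Comparison with other online policies*

The factor $\Lambda$ in Theorem 1 is necessary.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $I=1$, $\mathcal A=\{0,1\}$ and $2\le M\le cT$. For every online policy ALG, possibly randomised and given $M$ and $T$, there is a fixed input of accept-or-reject requests with rewards in $[1/4,1]$ such that*

- *$M_T^*\le M$, and some feasible integral plan has $\mathit{Regret}_T\le M$;*
- *the revenue $\mathrm{ALG}_T$ of the policy satisfies $\mathrm{OFF}_T-\mathbb E[\mathrm{ALG}_T]\ge cM\Lambda(T/M)$.*

In this range the minimax regret over inputs with $M_T^*\le M$ is therefore

$$\Theta\!\left(M\,\frac{\ln(T/M)}{\ln\ln(T/M)}\right).$$

The construction uses many distinct rewards, so it does not give this lower bound for a fixed finite list of request types.

Some restriction on the consumption vectors is also necessary.

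**Proposition 2.** *Let $I=2$, allow any consumption vector in $[1,3]^2$, and let $T$ be even. Every online policy has an input with $M_T^*\le3$ and $\mathrm{OFF}_T-\mathbb E[\mathrm{ALG}_T]\ge\frac1{12}\sqrt{T/2}$.*

### 5.2. *Comparison with clairvoyant plans*

Under either of two conditions, the reserve index is a lower bound on each individual input. Let $L\ge1$ be an integer. All windows below lie in $(0,T]$.

**Assumption 1 (scarcity).** Fix $\underline r>0$. Put $D_{it}=k$ if $\mathcal X_t=\{(0,0),(r,ke_i)\}$ with $r\ge\underline r$, and $D_{it}=0$ otherwise. For every service $i$ and every window, $U_i(u,v]\le D_i(u,v]+L$.

Thus stand-alone demand could absorb the usable supply. The other requests are unrestricted.

For the second condition, let $\mathcal K\subset[0,1]\times\mathbb R^I$ be a compact convex set containing a point $(r,\xi)$ with $\xi>0$. Consider the fluid program

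$$\max\{r:\ (r,\xi)\in\mathcal K,\ \xi\ge0\}. \tag{7}$$

Call $\mathcal K$ *strictly complementary* if each service either has a positive price in every optimal Lagrange multiplier of (7), or has positive slack $\xi_i$ in every optimal solution. This is our counterpart of the complementarity assumption of Hu et al. (2024). Let $\mathcal K_t=\{(r,R_t-a):(r,a)\in\operatorname{conv}\mathcal X_t\}$.

**Assumption 2 (regularity).** $\mathcal K$ is strictly complementary. On every window of at least $L$ steps, the Minkowski average of the sets $\mathcal K_t$ is within Hausdorff distance $\varepsilon$ of $\mathcal K$ in the maximum norm. Here $\varepsilon>0$ is a sufficiently small constant determined by $\mathcal K$ and $\mathcal A$.

**Theorem 3.** *Under Assumption 1 or Assumption 2, every feasible plan $S$ satisfies $M_T^*\le C'(\mathit{Regret}_T(S)+L)$. Consequently,*

$$\mathit{Regret}_T(\mathrm{RADP})\le C''\Lambda(T)\big(\mathit{Regret}_T(S)+L\big).$$

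*The constants depend only on $\mathcal A$ and on $\underline r$ or $\mathcal K$, respectively.*

Suppose there is one service and requests are accept-or-reject, with rewards at least $\underline r$. Then $U_t\le D_t$, so Assumption 1 holds on every input with $L=1$. For $\underline r\le1/4$, Theorem 2 shows that the factor $\Lambda(T)$ is sharp.

Suppose instead that the input is bounded and i.i.d. with positive mean supply, and that $\mathcal K=\mathbb E[\mathcal K_t]$ is strictly complementary. Apply Hoeffding's inequality to the support functions on a finite net of directions, with a union bound over windows. Assumption 2 then holds with $L=O(\ln T)$, with probability at least $1-1/T$. Regret never exceeds $T$, so every feasible clairvoyant plan $S$ satisfies

$$\mathbb E[\mathit{Regret}_T(\mathrm{RADP})]=O\big(\Lambda(T)\,(\mathbb E[\mathit{Regret}_T(S)]+\ln T)\big).$$

**Remark 2.** Theorem 3 needs some condition. Give two services $k$ units each. Send $k$ unit-reward requests that accept one unit of either service, then $k$ that accept only one particular service. A clairvoyant has zero regret at all times. Every online policy loses at least $k/2$ in expectation on one of the two continuations.

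### 5.3. *Performance under fluctuating replenishment*

Let the menus be i.i.d., each independent of the input at earlier steps. Let $\Phi(\beta)$ be the largest mean reward of a rule that picks a point of $\operatorname{conv}\mathcal X_t$ and has mean consumption at most $\beta$.

**Theorem 4.** *In this setting, let $b>0$ and $H\in[1/2,1)$. Suppose that, with probability at least $1-1/T$,*

$$\|R(u,v]-(v-u)b\|_\infty\le\kappa_T(v-u)^H\quad\text{for every window in }(0,T],$$

*where $\kappa_T$ is polylogarithmic in $T$. Then $\mathbb E[\mathit{Regret}_T(\mathrm{RADP})]$ is*

*(a) $\widetilde O(T^H)$ for every $b$;*

*(b) $\widetilde O(T^{H/(2-H)})$ for Lebesgue-almost every $b$;*

*(c) polylogarithmic in $T$ for almost every $b$, if only finitely many menus occur.*

*The exceptional sets depend only on the request distribution. Hidden factors may depend on that distribution, $\mathcal A$, $b$, $H$ and $\kappa_T$.*

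Bounded i.i.d. replenishment and periodic replenishment both qualify with $H=1/2$. Parts (a) and (b) then give $\widetilde O(\sqrt T)$ and $\widetilde O(T^{1/3})$.

The policies of Chen et al. (2026) have smaller bounds at a known terminal time on their non-degenerate i.i.d. classes. Theorem 4 controls all times, uses no horizon, and allows dependent supply.

### 5.4. *Summary*

1. In the worst case, online operation costs a factor of order $\Lambda$ over the reserve index.
2. Under scarcity or regularity, foresight improves the worst regret over time by at most that order, up to the additive term in $L$.
3. One policy attains all these bounds without being told which conditions hold.

## 6. Conclusion

For bounded rewards and a fixed finite set of integer consumption vectors, we have determined the minimax cost of unanticipated replenishment in terms of the reserve that a near-optimal clairvoyant needs. The guarantee holds on every input sequence. Its proof replaces the convergence of dual prices by their bounded movement around the comparator's stock. It remains open how the best constant depends on the consumption vectors, and whether a computationally simpler policy attains the same order.

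## Appendix A. Auxiliary results

### A.1. *Rounding (Bárány and Grinberg 1981)*

Let $E_1,\dots,E_t$ be subsets of the unit ball of a norm on $\mathbb R^d$, each with $0$ in its convex hull. There are $x_s\in E_s$ such that $\|x_1+\dots+x_s\|\le2d$ for every $s\le t$.

### A.2. *Azuma–Hoeffding inequality*

If $X_1,\dots,X_k$ are martingale differences with $|X_j|\le\sigma$, then $\mathbb P(|\sum_jX_j|\ge x)\le2\exp(-x^2/(2k\sigma^2))$.

### A.3. *Alexandrov's theorem*

A finite concave function on an open convex subset of $\mathbb R^d$ has a second-order Taylor expansion at almost every point.

## Appendix B. Proofs

### B.1. *Proof of Proposition 1*

(a) By definition, $U_i(0,t]=\min\{U_i(0,t-1]+\bar a_{it},\ R_i(0,t]\}$. Thus $0\le U_{it}\le\bar a$ and $U(0,t]\le R(0,t]$. Induction on $t$ shows that a feasible plan has $a(0,t]\le U(0,t]$. This proves the equivalence.

Given $i$ and a window $(u,v]$, let $s$ be its last step with $U_{is}<\bar a_{is}$, or let $s=u$ if there is none. On $(s,v]$ we have $a_{it}\le U_{it}$. If $s>u$, then $U_i(0,s]=R_i(0,s]$, so $U_i(u,s]\ge R_i(u,s]$. In both cases $(a_i-U_i)(u,v]\le(a_i-R_i)(u,s]$.

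(b) Suppose item $t$ is skipped because service $i$ is short. Let $k_i$ be the total amount of service $i$ in the items skipped earlier. The shortage implies $a_i(u,t]-k_i>W_i(u,t]$, so $k_i<B_i$. It also implies $a_{it}>0$, so this skip raises $k_i$ by at least $1$. Service $i$ therefore causes at most $B_i+1$ skips.

(c) Apply A.1 to the sets $\mathcal X_s-(r_s,a_s)\subset[-\bar a,\bar a]^{I+1}$. We obtain an integral plan whose cumulative reward and consumption differ from the given ones by at most $\beta=2(I+1)\bar a$ in each coordinate. Run it as in (b). The result is feasible and earns at least $r(0,t]-\beta-(\|B\|_1+I\beta+I)$. Take $C_0=(I+1)\beta+I$.

(d) Let $S$ attain $M_T^*$. Follow an optimal solution of $\mathrm{LP}_t$ up to $t$, and follow $S$ afterwards. This plan satisfies (c) with $W=U$ and $B=M_T^*\mathbf 1$. Hence the rewards $r$ of $S$ satisfy

$$\mathrm{LP}_t+r(t,T]\le\mathrm{OFF}_T+IM_T^*+C_0\le r(0,T]+(I+1)M_T^*+C_0 .$$

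The restriction of $S$ to $(0,t]$ now gives $M_t^*\le(I+1+C_0)M_T^*$. ∎

### B.2. *Proof of Lemma 1*

By the minimax theorem,

$$F_t(0)=\max_{\text{plans}}\ \min_{q}\Big\{r(0,t]+\sum_{s\le t}q_s^\top(U_s-a_s)\Big\}.$$

For each service, the extreme price paths equal $1$ up to some time $k\in\{0,\dots,t\}$ and $0$ afterwards. The inner minimum is therefore $r(0,t]-\sum_iB_i$, where $B_i=\max_{0\le k\le t}(a_i-U_i)(0,k]$. Proposition 1(c) bounds this by $\mathrm{OFF}_t+C_0$.

Now let $(q_1,\dots,q_t)$ attain $F_t(z)$, so that $q_t=p_t(z)$. For $t\ge2$, its first $t-1$ terms are feasible for $F_{t-1}(y)$. Since $y\ge0$,

$$\sum_{s<t}h_s(q_s)\ge F_{t-1}(y)+q_{t-1}^\top y\ge F_{t-1}(y)+q_t^\top y .$$

The outer inequality also holds for $t=1$, because $q_1\le\mathbf 1$. Adding $h_t(q_t)-q_t^\top z$ gives (5). ∎

### B.3. *Proof of Lemma 2*

For $x\in[0,3M]^I$ and $0\le t\le v$, let

$$G_t(x)=F_t(Z_t^*+x)-r^*(0,t].$$

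Use (5) with $z=Z_t^*+x$ and $y=Z_{t-1}^*+x$. Since $z-y=U_t-a_t^*-d_t^*$, for almost every $x$ we get

$$G_t(x)-G_{t-1}(x)\ \ge\ \ell_t^*\big(p_t(Z_t^*+x)\big)\ \ge0. \tag{B1}$$

By continuity, $G_t(x)$ is nondecreasing in $t$ for every $x$ in the cube.

Next, $G_0(x)\ge-4IM$. As $F_v$ is nonincreasing, Lemma 1 gives $G_v(x)\le F_v(0)-r^*(0,v]\le M+C_0$. Therefore

$$G_v(x)-G_0(x)\le CM\qquad\text{on }[0,3M]^I. \tag{B2}$$

The cube $[M,3M]^I$ lies in $Z_t^*+[0,3M]^I$, and $\ell_t^*\ge0$. So (B1) gives

$$c_t^*\le(3/2)^I\operatorname*{avg}_{x\in[0,3M]^I}\big(G_t(x)-G_{t-1}(x)\big).$$

Summing over $t$ and using (B2) proves the first claim.

For the second claim, let $g^-_{it}$ and $g^+_{it}$ be the averages of $G_t$ over the faces $x_i=M$ and $x_i=2M$ of $[M,2M]^I$. Integrating $-\partial_iG_t$ along coordinate $i$ gives

$$\hat p_{it}=(g^-_{it}-g^+_{it})/M .$$

Both face averages are nondecreasing in $t$, and by (B2) each rises by at most $CM$ in total. Hence each coordinate of $\hat p_t$ has total variation at most $2C$. ∎

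### B.4. *Proof of Lemma 3*

Let $\Pi$ be the Euclidean projection onto $\lambda\mathcal Z$. Put $\nu(x)=(x-\Pi x)/\|x-\Pi x\|_2$ outside $\lambda\mathcal Z$, and $\nu(x)=0$ on it. The distance function is convex and $1$-Lipschitz, and has gradient $\nu$ almost everywhere. So $\Psi$ is convex and differentiable, with $\nabla\Psi(x)=\mathbb E[\nu(x+\zeta)]$.

Since $0\in\mathcal Z$, we have $\Psi(x)\le\|x\|_2+\mathbb E\|\zeta\|_1$, and $\mathbb E\|\zeta\|_1=I\Delta/\ln K\le CM$. Jensen's inequality gives $\Psi(x)\ge\operatorname{dist}(x,\lambda\mathcal Z)\ge\|x\|_2-CnM$.

We next show that, for $w\in\mathcal V$,

$$w^\top\nu(y)>0>w^\top\nu(y')\quad\Longrightarrow\quad\|y-y'\|_2\ge\lambda\delta_0. \tag{B3}$$

The points $\Pi y$ and $\Pi y'$ lie in the faces of $\lambda\mathcal Z$ that maximise the linear forms $\nu(y)$ and $\nu(y')$. Write a point of $\lambda\mathcal Z$ as $\lambda\sum_{w'\in\mathcal V}\theta_{w'}w'$ with $|\theta_{w'}|\le1$. On the first face every such representation has $\theta_w=1$, and on the second every one has $\theta_w=-1$. The faces are thus disjoint, so $\|\Pi y-\Pi y'\|_2\ge\lambda\delta_0$. As $\Pi$ is $1$-Lipschitz, (B3) follows.

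Now take $w$ as in the lemma. Let $P(x)$ and $Q(x)$ be the expectations of the positive and negative parts of $w^\top\nu(x+\zeta)$. The cube $x+[-2n\Delta,2n\Delta]^I$ has diameter $4n\Delta\sqrt I<\lambda\delta_0$. By (B3), $w^\top\nu$ does not take both signs on it. Also $\mathbb P(\|\zeta\|_\infty>2n\Delta)\le IK^{-2n}=In^{-n}$. Hence

$$\min\{P(x),Q(x)\}\le In^{-n}\|w\|_2 .$$

The densities of $x+\zeta$ and $x'+\zeta$ differ by a factor of at most $K$. Let $\chi(s)=Ks$ for $s\ge0$ and $\chi(s)=s/K$ for $s<0$. Then

$$w^\top\nabla\Psi(x')\le KP(x)-\frac{Q(x)}K=\chi\big(w^\top\nabla\Psi(x)\big)+\Big(K-\frac1K\Big)\min\{P(x),Q(x)\}.$$

The function $\chi$ is increasing and $\chi(\alpha-\beta)\le K\alpha-\beta/K$. This proves (6). ∎

### B.5. *Proof of Lemma 4*

Let $X_t=Z_t-Z_t^*$ for $u\le t\le v$. Then

$$X_t-X_{t-1}=(a_t^*-a_t)+(d_t^*-d_t),\qquad \|X_t-Z_{t-1}\|_1\le I(2\bar a+M)\le\Delta .$$

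Fix $t\in(u,v]$ and put $g=\nabla\Psi(Z_{t-1})$. For $(r,a)\in\operatorname{conv}\mathcal X_t$, let $m(r,a)$ be the average of $\ell_t(p_t(z);r,a,0)$ over $[M,3M]^I$. This function is nonnegative and equals a constant minus $r-\bar p_t^\top a$. Moreover,

$$c_t=m(r_t,a_t)+\bar p_t^\top d_t,\qquad c_t^*=m(r^*_t,a^*_t)+\bar p_t^\top d^*_t .$$

Line 5 of Algorithm 1 gives, for every $(r',a')\in\mathcal X_t$,

$$(a'-a_t)^\top g\le m(r',a')-m(r_t,a_t).$$

In line 7, $d_{it}$ minimises $(\bar p_{it}-g_i)d$ over $d\in[0,\bar a]$. So for every $i$,

$$(d_{it}^*-d_{it})\,g_i\le\bar p_{it}d_{it}^*-\bar p_{it}d_{it}.$$

Apply (6) to each of these inequalities, with $x=Z_{t-1}$ and $x'=X_t$. Average the menu inequalities with weights that represent $(r_t^*,a_t^*)$, and add the other $I$. By convexity of $\Psi$,

$$\Psi(X_t)-\Psi(X_{t-1})\le(X_t-X_{t-1})^\top\nabla\Psi(X_t)\le Kc_t^*-\frac{c_t}K+CKn^{-n}.$$

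We have $\Psi(X_u)\le CM$ by Lemma 3, and $v\le Mn^n$. Summing and using Lemma 2 gives

$$\Psi(X_t)+\frac1K\sum_{s=u+1}^tc_s\le CKM\qquad\text{for all }t\in(u,v].$$

Both terms on the left are nonnegative. Thus $\sum_sc_s\le CK^2M=CnM$. The lower bound on $\Psi$ gives $\|X_t\|_2\le CnM$, and hence $\|Z_t\|_2\le CnM$. ∎

### B.6. *Proof of Theorem 1*

Consider first an initial part $(u,v]$ of one epoch, with $X_t$ as in B.5. For every price $p\ge0$,

$$r_t^*-r_t=\ell_t(p)-\ell_t^*(p)+p^\top(X_t-X_{t-1}).$$

Put $p=p_t(Z_t^*+x)$ and average over $x\in[M,2M]^I$. Reduced costs are nonnegative, and $Z_t^*+[M,2M]^I\subset[M,3M]^I$. Therefore

$$r_t^*-r_t\le2^Ic_t+\hat p_t^\top(X_t-X_{t-1}).$$

Sum over the window, using summation by parts on the last term. Since $\hat p_t\in[0,1]^I$, Lemmas 2 and 4 give

$$r^*(u,v]-r(u,v]\le2^I\sum_{t=u+1}^v c_t+\Big(2I+\sum_{t=2}^v\|\hat p_t-\hat p_{t-1}\|_1\Big)\max_{u\le t\le v}\|X_t\|_\infty\le CnM .$$

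The proposals satisfy $(a-U)(u,t]\le-Z_t\le CnM\,\mathbf 1$. By Proposition 1(b), at most $CnM$ of them are skipped, and each skip loses at most $1$.

Proposition 1(c) gives $r^*(0,u]\le\mathrm{OFF}_u+IM+C_0$, while $r^*(0,v]\ge\mathrm{OFF}_v-M$. Altogether, RADP earns at least

$$\mathrm{OFF}_v-\mathrm{OFF}_u-CnM \tag{B4}$$

on $(u,v]$. On any window $(s,t]$ inside the epoch, its consumption less $U(s,t]$ is at most $Z_s-Z_t\le CnM\,\mathbf 1$.

For any $t\le T$, add (B4) over the epochs, cutting the last one at $t$. The offline terms telescope. Splitting a window among the epochs bounds the reserve in the same way. So both regret and reserve are at most $C\sum nM$, where the sum is over the epochs that start by time $T$.

It remains to bound this sum. Each pair $(M,n)$ occurs in at most one epoch. For a given $M$, the values of $n$ are distinct powers of two, and the largest is at most $C\Lambda(T/M)$. Let $\bar M$ be the value of $M$ at time $T$. Then

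$$\sum nM\le C\sum_{j\ge0}2^{-j}\bar M\,\Lambda(2^jT/\bar M)\le C\sum_{j\ge0}2^{-j}\bar M\big(\Lambda(T/\bar M)+j\big)\le C\bar M\Lambda(T/\bar M).$$

By Proposition 1(d), $M_T^*\le\bar M\le CM_T^*$. The theorem follows because $\Lambda$ is increasing. ∎

### B.7. *Proof of Theorem 2*

Let $k=\lfloor M/2\rfloor$, and let $n$ be the largest integer with $8k(n+2)(n+1)^{4n}\le T$. If $T/M$ exceeds a large absolute constant, then $n\ge6$ and $n=\Theta(\Lambda(T/M))$.

*The input.* We build it in rounds, starting from $w_0=0$. Round $j$ opens with $k$ new units and $k$ unit requests of reward $\frac12-\gamma_j$, where

$$\gamma_j=\tfrac14(n+1)^{2(w_{j-1}-n)}.$$

Let $x_j$ be the expected fraction of these requests that ALG accepts. It depends only on the input built so far.

- If $x_j\le\frac12$, the round is *short*. It ends here, and $w_j=w_{j-1}+1-x_j$.
- Otherwise the round is *long*. It continues with $k$ unit requests of reward $1$, and $w_j=w_{j-1}-x_j$.

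Stop after the first round at which $|w_j|\ge n$ or the sum of $\gamma_j$ over long rounds reaches $n$. Fill the remaining steps with no supply and no requests.

*Its length.* Let $J$ be any round that is played. For $j\le J$ we have $\frac14(n+1)^{-4n}<\gamma_j<\frac14$. For $j<J$, a short round gives $\gamma_{j+1}-\gamma_j\ge n\gamma_j$, and a long round gives $\gamma_{j+1}-\gamma_j\ge-\gamma_j$. Summing,

$$\tfrac14\ge\gamma_J-\gamma_1\ge n\sum_{j<J,\ \text{short}}\gamma_j-n .$$

Including round $J$, the short rounds have $\sum\gamma_j\le\frac32$ and the long rounds have $\sum\gamma_j\le n+\frac14$. Hence $J<4(n+2)(n+1)^{4n}$. A round takes at most $2k$ steps, so the construction stops within $T$ steps. From now on $J$ is the last round.

*The clairvoyant.* Let $A_t$ be half the supply up to $t$ plus half the number of reward-$1$ requests up to $t$. For any feasible plan, $A_t-r(0,t]$ is the sum of three nonnegative terms:

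- half the stock at time $t$;
- $\frac12$ for each rejected reward-$1$ request;
- $\gamma_j$ for each accepted low-reward request of round $j$.

In particular $\mathrm{LP}_t\le A_t$.

Consider the plan that serves the low-reward requests in short rounds and the reward-$1$ requests in long rounds. Its stock never exceeds $k$ and is zero after each round. So its reserve is at most $k$, and $A_t-r(0,t]\le k/2+3k/2\le M$ for all $t$. This proves the first assertion. It also gives $\mathrm{OFF}_T\ge A_T-3k/2$.

*The policy.* Let $ky$ be the expected number of reward-$1$ requests that ALG rejects. Its expected final stock is $k(w_J+y)\ge0$. Therefore

$$A_T-\mathbb E[\mathrm{ALG}_T]\ge\frac k2\Big[(w_J+y)+y+\sum_{j\ \text{long}}\gamma_j\Big].$$

If $w_J\ge n$, the first term in the bracket is at least $n$. If $w_J\le-n$, the second is. Otherwise the third is. Thus $\mathrm{OFF}_T-\mathbb E[\mathrm{ALG}_T]\ge k(n-3)/2\ge Mn/16$. ∎

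### B.8. *Proof of Proposition 2*

We use the orthogonal-vector strategy of Spencer (1977). Give a nonzero consumption vector $a$ the reward $\frac12+\frac1{12}\|a\|_1$. There are $J=T/2$ rounds of two steps, and each opens with supply $4\cdot\mathbf 1$. Start from $w_0=0$.

In round $j$, choose a unit vector $f_j$ orthogonal to $w_{j-1}$. The first request offers $2\cdot\mathbf 1+f_j$ and $2\cdot\mathbf 1-f_j$. Let $x_j$ be the probability that ALG takes the former less the probability that it takes the latter. Let $\sigma_j=1$ if $x_j\ge0$, and $\sigma_j=-1$ otherwise. The second request offers only $2\cdot\mathbf 1+\sigma_jf_j$. Put $w_j=w_{j-1}-(x_j+\sigma_j)f_j$. Orthogonality gives $\|w_J\|_2^2\ge J$.

A clairvoyant serves every request and ends each round with no stock. This is optimal and shows $M_T^*\le3$.

Let $q$ be ALG's expected number of rejections and $y$ its expected final stock. A rejection saves a vector of norm at most $4$, so $\|y-w_J\|_2\le4q$. Its expected loss is

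$$\frac q2+\frac{\|y\|_1}{12}\ge\frac{4q+\|y\|_2}{12}\ge\frac{\sqrt J}{12}.\qquad∎$$

### B.9. *Proof of Theorem 3*

Let $S=(r_t,a_t)$ be feasible, with $\rho=\mathit{Regret}_T(S)$. Then $\mathrm{LP}_t-r(0,t]\le\rho+C_0$ for all $t\le T$. By (2) and Theorem 1, it suffices to show $\operatorname{res}_T(S)\le C(\rho+L)$. In this proof $C$ may also depend on $\underline r$ or $\mathcal K$, but not on $\varepsilon$.

**Under Assumption 1.** Let $Y_t=(U-a)(0,t]\ge0$. The reserve is at most $z=\max_{i,t}Y_{it}$. Suppose $z=Y_{iv}>2L$, and let $u$ be the last time before $v$ with $Y_{iu}\le z/2$. Then

$$a_i(u,v]\le U_i(u,v]-z/2\le D_i(u,v]+L-z/2 .$$

So $S$ leaves at least $z/2-L$ units of stand-alone demand for service $i$ unserved in this window. Serving that amount fractionally keeps the plan feasible up to $v$, because $Y_{it}>z/2$ on the window. Each unit earns at least $\underline r/\bar a$. Hence $(\underline r/\bar a)(z/2-L)\le\rho+C_0$, as required.

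**Under Assumption 2.** The reserve is at most $\bar aT$, so we may assume $T\ge L$. Now let $Y_t=(R-a)(0,t]\ge0$. Let $\mathcal B$ be the set of services with positive prices, and $\mathcal N$ the set of those with positive slack. For $y\in\mathbb R^{\mathcal B}$, define

$$V(y)=\max\{r:\ (r,\xi)\in\mathcal K,\ \xi_{\mathcal B}\ge y\}.$$

This function is concave and nonincreasing, and it is finite near $0$.

The constraints in $\mathcal N$ are slack at every optimum of (7). By convexity, dropping them changes neither the value nor the optimal set. Compactness then gives $\theta\in(0,1]$ such that

$$(r,\xi)\in\mathcal K,\quad r\ge V(0)-\theta,\quad \xi_{\mathcal B}\ge-\theta\mathbf 1\quad\Longrightarrow\quad\xi_{\mathcal N}\ge\theta\mathbf 1. \tag{B5}$$

The negative of a supergradient of $V$ at $0$, padded with zeros, is an optimal multiplier of (7). So it is positive on $\mathcal B$. By upper semicontinuity, there is $\sigma\in(0,\theta]$ such that on $[-2\sigma,2\sigma]^{\mathcal B}$ the function $V$ is Lipschitz and all its supergradients are at most $-\sigma\mathbf 1$. We take $\varepsilon\le\sigma$.

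*Step 1: revenue on a window.* Let $(u,v]$ have length $k\ge L$, and let $(r',\xi')\in\mathcal K$ satisfy $Y_u+k\xi'\ge0$. We claim

$$r(u,v]\ge kr'-\rho-C(\varepsilon k+L). \tag{B6}$$

Cut the window into blocks with lengths in $[L,2L)$. Follow $S$ up to $u$. On each block, use a plan whose average reward and net supply are within $\varepsilon$ of $(r',\xi')$. Since $Y_u+j\xi'\ge0$ for $0\le j\le k$, this plan overdraws each service by at most $\varepsilon k+2L\bar a$. Proposition 1(c) gives $\mathrm{OFF}_v\ge r(0,u]+kr'-C(\varepsilon k+L)$. Comparing with $\mathrm{OFF}_v\le r(0,v]+\rho$ proves (B6).

*Step 2: services in $\mathcal B$.* Let $z=Y_{iv}$ be the largest stock of any such service at any time, with $z=0$ if $\mathcal B$ is empty. Assumption 2, applied to the plan that rejects everything, gives $R_i(0,t]\le C\max\{t,L\}$. So $z\le CL$ if $z<L$ or $v<L$.

Otherwise put $k=\min\{v,\lceil z/\sigma\rceil\}\ge L$, $u=v-k$ and $y=-(Y_u)_{\mathcal B}/k$. Either $u=0$ or $k\ge z/\sigma$. In both cases

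$$y\in[-\sigma,0]^{\mathcal B},\qquad \sigma k/2\le z\le Ck .$$

By (B5), a maximiser for $V(y)$ has $\xi_{\mathcal N}\ge0$. Thus (B6) applies with $r'=V(y)$.

On the other hand, the average net supply of $S$ on this window is at least $y+\frac\sigma2e_i$ on $\mathcal B$. Assumption 2 gives

$$r(u,v]\le k\Big[V\big(y+\tfrac\sigma2e_i-\varepsilon\mathbf 1\big)+\varepsilon\Big]\le k\Big[V(y)-\tfrac{\sigma^2}2+C\varepsilon\Big].$$

For $\varepsilon$ small enough, the two bounds imply $k\le C(\rho+L)$. So $z\le C(\rho+L)$. For a service in $\mathcal B$, consumption exceeds replenishment on any window by at most $z$.

*Step 3: services in $\mathcal N$.* Take any window of length $k\ge C_1(\rho+L)$, with $C_1$ a large constant. The average reward and net supply of $S$ on it are within $\varepsilon$ of some $(r'',\xi'')\in\mathcal K$.

For $C_1$ large and $\varepsilon$ small, (B6) applied to an optimum of (7) gives $r''\ge V(0)-\theta$. Step 2 gives $\xi''_{\mathcal B}\ge-(z/k+\varepsilon)\mathbf 1\ge-\theta\mathbf 1$. By (B5), $\xi''_{\mathcal N}\ge\theta\mathbf 1\ge\varepsilon\mathbf 1$. So on this window $S$ consumes no more of these services than arrives. On a shorter window it consumes at most $\bar aC_1(\rho+L)$ of each.

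Proposition 1(a) now bounds the reserve. ∎

### B.10. *Proof of Theorem 4*

Constants here may depend on the request distribution and on $b$. The function $\Phi$ is concave and nondecreasing on $\mathbb R_+^I$. Fix a supergradient $p\ge0$ at $b$, and let

$$\omega(\eta)=\max_{\|\mu\|_\infty\le\eta}\big\{\Phi(b)+p^\top\mu-\Phi(b+\mu)\big\}.$$

For all $\eta$ up to some $\eta_0\in(0,1]$, we have:

- $\omega(\eta)\le C\eta$ for every $b>0$, because $\Phi$ is locally Lipschitz;
- $\omega(\eta)\le C\eta^2$ for almost every $b$, by A.3;
- $\omega(\eta)=0$ for almost every $b$ if there are finitely many menus, because $\Phi$ is then piecewise linear.

We build a plan that bounds $M_T^*$. Start from $Y_0=0$. At step $t$, let $\sigma_{it}=1$ if $Y_{i,t-1}>0$ and $\sigma_{it}=-1$ otherwise. Put $\beta_t=b+\eta\sigma_t$, and choose $(r_t,a_t)$ by a rule attaining $\Phi(\beta_t)$. Define

$$\hat a_t=a_t+\beta_t-\mathbb E[a_t\mid\text{past}]\ \ge a_t,\qquad Y_t=Y_{t-1}+R_t-\hat a_t .$$

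The vectors $\hat a_t-\beta_t$ are bounded martingale differences. By A.2, a union bound and the hypothesis, there is a polylogarithmic $\kappa\ge1$ such that, with probability at least $1-2/T$,

$$\|Y_v-Y_u+\eta\,\sigma(u,v]\|_\infty\le\kappa(v-u)^H\qquad\text{on all windows}.$$

Work on this event. A run of positive values of $Y_{it}$ starts at a value of at most $2\kappa$, and $\sigma_{it}=1$ at every later step of the run. Runs of nonpositive values are symmetric. Hence

$$\|Y_t\|_\infty\le2\kappa+\sup_{k\ge0}(\kappa k^H-\eta k)\le y:=3\kappa(\kappa/\eta)^{H/(1-H)} .$$

By Proposition 1(a), the plan has reserve at most $2y$.

Weak duality at the constant price $p$ gives

$$\mathrm{LP}_T-r(0,T]\le p^\top Y_T+\sum_{t\le T}\psi_t,\qquad \psi_t=\max_{(r,a)\in\mathcal X_t}(r-p^\top a)-r_t+p^\top\hat a_t\ \ge0 .$$

The expectation of the maximum is at most $\sup_\beta(\Phi(\beta)-p^\top\beta)=\Phi(b)-p^\top b$. Therefore $\mathbb E[\psi_t]\le\omega(\eta)$. Using $M_T^*\le T$ off the good event, we obtain

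$$\mathbb E[M_T^*]\le Cy+T\omega(\eta).$$

If $\omega(\eta)\le C\eta^\alpha$, take $\eta=\eta_0T^{-(1-H)/(H+\alpha(1-H))}$. This gives $\mathbb E[M_T^*]=\widetilde O\big(T^{H/(H+\alpha(1-H))}\big)$. The values $\alpha=1$ and $\alpha=2$ yield the exponents in (a) and (b). For (c), take $\eta=\eta_0$.

Finally, Theorem 1 gives $\mathbb E[\mathit{Regret}_T(\mathrm{RADP})]\le C\Lambda(T)\,\mathbb E[M_T^*]$. ∎
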